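\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Poissonian asymptotics for stationary attractive functionals over pairs of particles and crystals of clusters in the $\mathrm{Sine}_\beta$ process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_L$ be the sum of $q(x-y)$ over pairs of particles of the $\mathrm{Sine}_\beta$ process in an interval of length $L$, where $q$ is even, compactly supported, of bounded variation, and has positive energy on some probability density. For every $\beta>0$ we find the asymptotics, constant included, of $L^{-1}\log\E\exp(\lambda S_L)$ as first $L$ and then $\lambda$ tend to infinity. In the same limit the tilted process becomes a periodic crystal of equal clusters, each containing exponentially many particles. As a corollary, the far upper tail of the number of close pairs is Poissonian, with an explicit parameter. For the Ginibre process and Lipschitz $q$ we find the corresponding constant to within $0.3\%$, and we find it exactly assuming the recently announced sharp Gaussian minorants for the triangular lattice.
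\end{abstract}

\section{Introduction and the formulation of the main results}

Let $\beta>0$, and let $\Prob$ be the $\mathrm{Sine}_\beta$ process, normalized to have intensity one. For $\beta=2$ this is the determinantal sine-process, and for $\beta=1,4$ it is Pfaffian. Write $\#_I(X)$ for the number of particles of a configuration $X$ in a set $I$. Given an even function $q$ and the interval $J=[0,L)$, set
\[
S_L(X)=\sum_{x,y\in X\cap J,\ x\ne y}q(x-y).
\]
All sums over pairs are taken over ordered pairs.

Bufetov \cite{Buf} showed that, for determinantal and symplectic Pfaffian processes governed by entire functions, bounded compactly supported functionals over pairs are sub-Poissonian: the logarithm of the exponential moment is at most $Ce^{C\lambda}$. For a sum of many local terms, the natural quantity is this logarithm per unit length. We therefore introduce the upper and lower pressures
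\[
P^+(\lambda)=\limsup_{L\to\infty}\frac{\log\E e^{\lambda S_L}}{L},\qquad
P^-(\lambda)=\liminf_{L\to\infty}\frac{\log\E e^{\lambda S_L}}{L},
\]
and ask: \emph{is there an actual Poisson law behind the sub-Poissonian estimate, what is its intensity per unit length, and which configurations produce it?}

The answer cannot be read off from a bounded interval $I$. Holcomb and Valk\'o \cite{HV2} proved that $\Prob(\#_I\ge n)=\exp(-\frac\beta2n^2\log n+O(n^2))$. Hence $\log\E\exp(\lambda\#_I^2)$ is of order $e^{4\lambda/\beta}$. (In particular, the exponent $e^\lambda$ printed in \cite{Buf} for the sine-process should be $e^{2\lambda}$. We do not use the estimates of \cite{Buf}.) We shall see that the pressure of the number of close pairs is only of order $e^{2\lambda/\beta}$. Thus factorization over bounded intervals by negative association gives the wrong exponent even for $\beta=2$.

For $\beta=2$ and smooth $q$, Gaussian fluctuations of the circular analogue of $S_L$ are due to Aguirre, Soshnikov and Sumpter \cite{ASS}. For finite log-gases, Lebl\'e and Serfaty \cite{LS} proved a large deviation principle for empirical fields, with a variational rate function, and Chabredier and Lebl\'e \cite{CL} bounded $\E\exp(a\#_I^2)$ for some $a>0$. To my knowledge, the growth of $P^\pm$ has not been determined for any $\beta$.

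We now state the results. For a finite measure $\mu$ write
\[
Q(\mu)=\iint q(x-y)\,d\mu(x)d\mu(y),\qquad
\Sigma(\mu)=\iint\log|x-y|\,d\mu(x)d\mu(y).
\]

\begin{assumption}\label{asm:q}
The function $q\colon\R\to\R$ is even, has bounded variation and vanishes for $|x|>r$. There is a bounded compactly supported probability density $\mu_*$ with $Q(\mu_*)>0$.
\end{assumption}

For continuous $q$ with $q(0)=0$, the last condition just says that $q$ is positive somewhere. Define the weighted capacity
\[
\kappa(t)=\sup\bigl\{e^{tQ(\mu)+\Sigma(\mu)}:\ \mu\text{ a probability measure},\ \diam\supp\mu\le D\bigr\}.
\]
Here $D$ is any fixed number exceeding a constant $D_0(q)$ specified in Section~\ref{sec:cluster}.

\begin{theorem}\label{thm:main}
Let $\beta>0$. Under Assumption~\ref{asm:q} we have $P^+(\lambda)<\infty$ for all $\lambda>0$, and
\[
P^\pm(\lambda)=(1+o(1))\,\frac{\pi\beta}{e}\,\kappa\Bigl(\frac{2\lambda}{\beta}\Bigr),\qquad\lambda\to+\infty.
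\]
\end{theorem}

\begin{theorem}\label{thm:crystal}
Let $\beta>0$, let Assumption~\ref{asm:q} hold, and set $\ell=\frac{2\pi}{e}\kappa(2\lambda/\beta)$. Sample $X$ from the measure $e^{\lambda S_L}\Prob/\E e^{\lambda S_L}$ and, independently, $U$ uniformly from $J$. As first $L\to\infty$ and then $\lambda\to\infty$, we have
\[
\frac1\ell\sum_{x\in X\cap J}\delta_{(x-U)/\ell}\ \longrightarrow\ \sum_{j\in\Z}\delta_{j+V}
\]
in law for the vague topology, where $V$ is uniform on $[0,1]$. That is, $\lim_\lambda\limsup_L$ of the L\'evy--Prokhorov distance between the two laws is zero.
\end{theorem}

\begin{corollary}\label{cor:close}
Let $\beta,r>0$, and let $S_L$ count the ordered pairs of distinct particles in $J$ at distance at most $r$. Then
\[
P^\pm(\lambda)=(1+o(1))\,\frac{\pi\beta r}{4e}\,e^{2\lambda/\beta},\qquad\lambda\to+\infty.
\]
Moreover, the upper and lower limits of $-L^{-1}\log\Prob(S_L\ge uL)$ as $L\to\infty$ both equal
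\[
\frac\beta2\,u\log\frac{2u}{\pi r}+o(u),\qquad u\to+\infty.
\]
\end{corollary}

These are exactly the asymptotics of $2/\beta$ times a Poisson variable with parameter $\pi\beta rL/(4e)$.

Here is an informal explanation of the constant. Gather the particles into clusters of shape $\mu$, placed at distance $\ell$ from each other and so containing about $\ell$ particles each. Per unit length, we gain $\lambda\ell Q(\mu)$ and pay the logarithmic energy $\frac\beta2\ell\bigl(\log\frac{\ell}{2\pi}-\Sigma(\mu)\bigr)$. The best choice is $\ell=2\pi\kappa/e$, and the net gain is $\beta\ell/2$. The main task is to prove that nothing does better, not even irregularly placed clusters of unequal sizes, and to prove this for a window in an infinite system with long-range interaction.

The same method applies to the Ginibre process of intensity one, the determinantal process of the classical Fock space. Here $J$ is the disc of area $L$ centred at $0$, and $S_L,P^\pm,\kappa$ are defined as before. Let $\Lambda$ be the triangular lattice of covolume one and $\Lambda^*$ its dual. Our Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$.

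\begin{assumption}\label{asm:tri}
For every $\alpha>0$ there is a real radial Schwartz function $f_\alpha$ on $\R^2$ such that $f_\alpha(x)\le e^{-\pi\alpha|x|^2}$, with equality on $\Lambda\setminus\{0\}$, and $\hat f_\alpha\ge0$, with equality on $\Lambda^*\setminus\{0\}$.
\end{assumption}

A construction of such functions is given in the recent preprints \cite{OAI}; see also \cite[Proposition 4.1]{FP}. I have not verified it and keep the statement as a hypothesis. It is used only for the last sentence of the next theorem.

\begin{theorem}\label{thm:fock}
Let $q\colon\R^2\to\R$ be even, Lipschitz and compactly supported, with $Q(\mu_*)>0$ for some bounded compactly supported probability density $\mu_*$. For the Ginibre process,
\[
c_\triangle\le\liminf_{\lambda\to\infty}\frac{P^-(\lambda)}{\kappa(\lambda)^2}\le
\limsup_{\lambda\to\infty}\frac{P^+(\lambda)}{\kappa(\lambda)^2}\le\frac{\pi\sqrt e}{2}=2.589\ldots,
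\]
where $c_\triangle=\sqrt3\,\pi^2e^{-1}|\eta(e^{i\pi/3})|^4=2.583\ldots$ and $\eta$ is the Dedekind function. Under Assumption~\ref{asm:tri}, both limits equal $c_\triangle$.
\end{theorem}

The proof adapts two known ideas. The first is isotropic averaging, developed by Thoma \cite{Thoma} for Coulomb gases in dimension at least two. On the line we average with the Poisson kernel, and the resulting inequality replaces negative association for all $\beta$. The second is the linear programming bound of Cohn and Kumar \cite{CK}, whose consequences for Coulomb energies were derived by Petrache and Serfaty \cite{PS}. We use it when the charges and their density are free to vary, and it turns out to remain sharp.

For the log-gas with unit charges, crystallization at vanishing temperature is due to Sandier and Serfaty \cite{SS}. Clustered or periodic ground states of other models have been studied in \cite{FL,GLL,Suto}.

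Theorem~\ref{thm:main} is proved in Sections~\ref{sec:average}--\ref{sec:lower} and Theorem~\ref{thm:crystal} in Section~\ref{sec:crystal}. Sections~\ref{sec:close} and~\ref{sec:fock} treat close pairs and the Fock kernel. Throughout, $t=2\lambda/\beta$. Sections~\ref{sec:cluster} and~\ref{sec:upper} are written for both dimensions $d=1,2$, with $\beta=2$ when $d=2$.

\section{Beginning of the proof of Theorem~\ref{thm:main}: averaging with the Poisson kernel}\label{sec:average}

Let $\Prob_N$ be the circular ensemble of $N$ particles on $\R/N\Z\simeq[-N/2,N/2)$, with density
\[
p(x)=Z_N^{-1}\exp\Bigl(\frac\beta2\sum_{i\ne j}G(x_i-x_j)\Bigr),\qquad G(s)=\log\Bigl|2\sin\frac{\pi s}{N}\Bigr|.
\]
We use three known facts. First, $\Prob_N$ converges weakly to the simple stationary process $\Prob$ \cite{KS,Nakano,VV}. Second, by \cite[Theorem 1]{NV}, for all $N$ and all arcs $I$,
\begin{equation}\label{eq:var}
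\Var_N\#_I\le C_\beta\log(2+|I|).
\end{equation}
Third, by \cite[Theorem 1 and Proposition 20]{HV1}, under $\Prob$ the ratio $\#_J/L$ obeys a large deviation principle at speed $L^2$, with a good rate function vanishing only at $1$. Hence, if $\eps_L\to0$ slowly enough, the event $\Omega_L=\{|\#_J-L|\le\eps_LL\}$ satisfies
\begin{equation}\label{eq:conc}
L^{-1}\log\Prob(\Omega_L^c)\to-\infty.
\end{equation}

For $a>0$ set
\[
w_a(x)=\frac12\log\Bigl(1+\frac{a^2}{x^2}\Bigr),\quad\text{so that}\quad
\hat w_a(\xi)=\frac{1-e^{-2\pi a|\xi|}}{2|\xi|},\quad\int w_a=\pi a.
\]

\begin{proposition}\label{prop:average}
For $a,\beta>0$ there is a constant $C$ such that for all $L\ge1$
\[
\E\exp\biggl(\frac\beta2\Bigl[\sum_{x\ne y\in X\cap J}w_a(x-y)-\pi a\,\#_J\Bigr]\biggr)\le\exp\bigl(C\log^2(2L)\bigr).
\]
\end{proposition}

\begin{proof}
Denote the square bracket by $Y$. It is continuous at $\Prob$-almost every configuration, so by Fatou's lemma it suffices to prove the bound for $\Prob_N$, uniformly in $N>2L$.

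Let $Z$ be a Cauchy variable with parameter $b$. The Poisson extension of $G$ to the upper half-plane is $\log|1-e^{2\pi iz/N}|$, whence
\begin{equation}\label{eq:poisson}
\E G(s+Z)-G(s)=\frac12\log\Bigl(1+\frac{\sinh^2(\pi b/N)}{\sin^2(\pi s/N)}\Bigr)-\frac{\pi b}N\ge w_b(s)-\frac{\pi b}{N}.
\end{equation}
Fix $x=(x_1,\dots,x_N)$, let $A=\{i:x_i\in J\}$ and $n=|A|$. Shift the particles $x_i$, $i\in A$, by independent Cauchy variables with parameter $a/2$. Apply \eqref{eq:poisson} with $b=a$ to the $n(n-1)$ pairs of shifted particles, and with $b=a/2$ to the $2n(N-n)$ pairs with one shifted particle. Since $w_{a/2}\ge0$, the mean increment of $\sum_{i\ne j}G(x_i-x_j)$ is at least $Y$. By Jensen's inequality,
\[
p(x)e^{\beta Y/2}\le\int p(y_A,x_{A^c})\prod_{i\in A}k(y_i-x_i)\,dy_i,
\]
where $k$ is the periodized Cauchy density. Integrating over all $x$ with a given $A$ and summing over $A$, we get
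\[
\E_Ne^{\beta Y/2}\le\E_N\prod_{i=1}^N(\one_{J^c}+k*\one_J)(x_i).
\]

The factors with $x_i\in J$ are at most $1$. We have $k(s)\le a/s^2$ for $|s|\le N/2$, so at circular distance $s$ from $J$ we have $k*\one_J\le C\min(1,1/s,L/s^2)$. The product is therefore at most $\exp\sum_jb_j\#_{[j,j+1)}$, where $b_j\ge0$ and $B=\sum b_j\le C\log(2L)$. H\"older's inequality and rotation invariance give
\begin{equation}\label{eq:boot}
\E_Ne^{\beta Y/2}\le\E_Ne^{Bn_0},\qquad n_0=\#_{[0,1)}.
\end{equation}
For $L=1$ we have $Y\ge w_a(1)n_0(n_0-1)-\pi an_0$. Thus $\E_Ne^{cn_0^2-Cn_0}\le\E_Ne^{Cn_0}$ with $c>0$, and both sides are finite since $n_0\le N$. As $e^{Cn}\le\frac12e^{cn^2-Cn}+C'$ for all $n\ge0$, the left-hand side is at most $2C'$. Consequently $\E_Ne^{Bn_0}\le2C'e^{(B+C)^2/4c}$ for every $B>0$. Substituting this into \eqref{eq:boot} completes the proof.
\end{proof}

\section{Estimates for finite clusters}\label{sec:cluster}

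Let $q$ be as in Assumption~\ref{asm:q} or Theorem~\ref{thm:fock}, vanishing for $|x|>r$. Set $\|q\|=\sup|q|$ and $c_*=Q(\mu_*)/2$. Choose $D_0\ge\diam\supp\mu_*$ such that
\[
c_*\bigl\lfloor(D_0-1)/(8r)\bigr\rfloor\ge\|q\|,
\]
and fix $D\ge D_0$. For large $t$ we have
\begin{equation}\label{eq:kappa}
c_*t\le\log(\kappa(t)/D)\le\|q\|t.
\end{equation}
In this section $t$ is large, $\delta=e^{-t^3}$, and constants depend only on $q$ and $D$.

For a measure $\nu$ of mass $n$, let $\nu_\delta$ be its convolution with the uniform distribution on the centred ball of diameter $\delta$, and let $\Pi(\nu)=\nu\otimes\nu\{|x-y|\le\sqrt\delta\}$. Let $\zeta$ be the difference of two independent uniform points of this ball.

\begin{lemma}\label{lem:smooth}
We have $|Q(\nu_\delta)-Q(\nu)|\le C\Pi(\nu)+C\delta n^2$. Furthermore, $\E\log|\zeta|\ge\log\delta-C$, and for $s\ne0$
\[
\E\log|s+\zeta|\ge\log|s|-C\one_{|s|\le\sqrt\delta}-C\sqrt\delta.
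\]
\end{lemma}

\begin{proof}
The first claim is clear for Lipschitz $q$. For $d=1$, let $\tau$ be the Stieltjes measure of the variation function of $q$. Then $|q(s+\zeta)-q(s)|\le\tau([s-\delta,s+\delta])$, so
\[
|Q(\nu_\delta)-Q(\nu)|\le\tau(\R)\sup_z\nu\otimes\nu\{|x-y-z|\le\delta\}.
\]
By the Cauchy--Schwarz inequality the supremum is at most $4\sum_j\nu([j\delta,j\delta+\delta))^2\le4\Pi(\nu)$.

The second claim follows by scaling. For the third, $\E\log|s+\zeta|-\log|s|$ is a function of $s/\delta$ that is bounded below. If $|s|>\sqrt\delta$, it is at least $\log(1-\sqrt\delta)$.
\end{proof}

\begin{lemma}\label{lem:shape}
There is a probability density $\mu$ with barycentre $0$ such that $\diam\supp\mu\le D+1$, $\log\|\mu\|_\infty\le Ct^3$, $Q(\mu)>0$, and
\[
tQ(\mu)+\Sigma(\mu)\ge\log\kappa(t)-C/t.
\]
\end{lemma}

\begin{proof}
Take $\nu$ attaining $\log\kappa(t)$ to within $1/t$. Then $\iint\log(D/|x-y|)\,d\nu d\nu\le Ct$, and the integrand is nonnegative. Hence $\nu$ has no atoms and $\Pi(\nu)\le C/t^2$. By Lemma~\ref{lem:smooth} and \eqref{eq:kappa}, a translate of $\nu_\delta$ has the required properties.
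\end{proof}

The next proposition shows that $\kappa$ controls all configurations, whatever their diameter.

\begin{proposition}\label{prop:stable}
Let $\kappa'=\kappa(t)e^{1/\sqrt t}$ and $D'=D-1$. If $t$ is large enough, then every finite set $X\subset\R^d$ satisfies
\[
t\sum_{x\ne y\in X}q(x-y)\le\sum_{\substack{x,y\in X\\0<|x-y|\le D'}}\log\frac{\kappa'}{|x-y|}+2t^3|X|.
\]
\end{proposition}

\begin{proof}
Let $\Phi(X)$ be the right-hand side minus the left-hand side. Suppose $\Phi(X)<0$, with $n=|X|$ as small as possible. We first show that $\diam X\le D'$.

Pairs at distance greater than $r$ contribute nonnegatively to $\Phi$. By minimality, the graph joining points of $X$ at distance at most $r$ is connected. Let $n(x,s)$ be the number of points of $X$ in the closed ball $B(x,s)$. For $x\in X$, the inequality $\Phi(X)<\Phi(X\setminus\{x\})$ and \eqref{eq:kappa} give $c_*t(n(x,D')-1)+t^3<t\|q\|n(x,r)$. Hence
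\begin{equation}\label{eq:doubling}
c_*n(x,D')<\|q\|\,n(x,r).
\end{equation}
If $\diam X>D'$, let $x_0$ be an endpoint of a diameter. By connectedness, for $0\le i<k=\lfloor D'/(8r)\rfloor$ there is $x_i\in X$ with $4ri\le|x_i-x_0|\le4ri+r$. The balls $B(x_i,r)$ are disjoint and lie in $B(x_0,D'/2)$, which in turn lies in every $B(x_i,D')$. Summing \eqref{eq:doubling} over the $x_i$ gives $kc_*<\|q\|$, contrary to the choice of $D_0$.

Now let $\nu$ be the counting measure of $X$. From $\Phi(X)<0$ we obtain $(\Pi(\nu)-n)t^3/2\le t\|q\|n^2$, so $\Pi(\nu)\le n+Cn^2/t^2$. The measure $\nu_\delta/n$ is admissible in the definition of $\kappa$. By Lemma~\ref{lem:smooth},
\[
n^2\log\kappa\ge\sum_{x\ne y}\bigl(tq(x-y)+\log|x-y|\bigr)-Cn^2/t-n(t^3+Ct).
\]
Therefore $\Phi(X)\ge n^2(t^{-1/2}-C/t)+n(t^3-Ct-\log\kappa')\ge0$, a contradiction.
\end{proof}

\section{An extremal majorant of the logarithm}\label{sec:majorant}

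Set
\[
h(x)=\int_0^\infty\Bigl(\frac{\sin^2\pi x}{x^2}-\frac{\sin^2\pi x}{x^2+s^2}\Bigr)\frac{s\,ds}{\sinh^2\pi s}.
\]
This function is continuous away from $0$ and nonnegative, and it vanishes exactly on $\Z\setminus\{0\}$. The majorant $\log|x|+h(x)$ comes from Hermite interpolation at the nonzero integers, as in the treatment of the lattice $\Z$ in \cite{CK}; for related majorants see \cite{CV}. We check directly the properties we need.

\begin{lemma}\label{lem:h}
Let $g_0=e/(2\pi)$. We have $\int h=1$ and $h(x)=\log(g_0/|x|)+O(|x|)$ as $x\to0$. For $\xi\ne0$ and $\omega=(1-|\xi|)_+$,
\[
\chi(\xi):=\frac1{2|\xi|}-\hat h(\xi)=\frac12\int_0^\infty\frac{\sinh2\omega s-2\omega s}{\sinh^2s}\,ds.
\]
\end{lemma}

\begin{proof}
The Fourier transform of the bracket in the definition of $h$ is
\[
\pi^2\omega+\frac\pi se^{-2\pi s|\xi|}\sinh^2\pi s-\frac{\pi}{2s}\sinh2\pi\omega s.
\]
At $\xi=0$, Tonelli's theorem gives
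\[
\int h=\int_0^\infty\frac{s-e^{-s}\sinh s}{\sinh^2s}\,ds=\bigl[s(1-\coth s)\bigr]_0^\infty=1.
\]
For $\xi\ne0$ the middle term contributes $1/(2|\xi|)$, and the other two contribute $-\chi(\xi)$. Finally, with $y=\pi|x|\to0$,
\[
h(x)=\frac{\sin^2y}{y^2}\int_0^\infty\frac{s}{y^2+s^2}\,\frac{s^2\,ds}{\sinh^2s}
=\int_y^\infty\frac{s\,ds}{\sinh^2s}+O(y)=1-\log2y+O(y).
\]
Here we used that $s/(y^2+s^2)-\one_{s>y}/s$ has integral zero over $(0,\infty)$, that $s^2/\sinh^2s=1+O(s)$, and that $\log(2\sinh s)-s\coth s$ is a primitive of $s/\sinh^2s$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $0<\eps<1/2$ and $H=(1-\eps)h+\eps w_{g_0}$. If $A$ is large enough, then $v=w_A-H$ is continuous and integrable, $\hat v\ge0$ on $\R$, and $\hat v\ge c_0:=\chi(3/4)/2>0$ on $[-3/4,3/4]$.
\end{lemma}

\begin{proof}
The logarithmic singularities cancel, and for $\xi\ne0$
\[
\hat v(\xi)=(1-\eps)\chi(\xi)+\frac{\eps e^{-2\pi g_0|\xi|}-e^{-2\pi A|\xi|}}{2|\xi|}.
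\]
For large $A$ both terms are nonnegative on $|\xi|\ge3/4$. On $[-3/4,3/4]$, the continuous functions $\hat v$ increase with $A$, and their limit (infinite at $0$) exceeds $c_0$ at every point. The claim follows by compactness.
\end{proof}

\section{The upper bound}\label{sec:upper}

In this section $J\subset\R^d$ is our interval or disc of volume $L$. We use only two properties of $\Prob$. The first is \eqref{eq:conc}. The second is that, for a positive integrable radially decreasing function $w$ with $w(0+)=\infty$ and for every $a>0$,
\begin{equation}\label{eq:avg}
\E e^{\beta Y_a/2}\le e^{o(L)},\qquad
Y_a=\sum_{x\ne y\in X\cap J}w\Bigl(\frac{x-y}a\Bigr)-a^d\,\#_J\int w.
\end{equation}
By Proposition~\ref{prop:average}, on the line we may take $w=w_A$ for any $A>0$.

Given $\lambda$, choose $a$ so that $4tq\le w(\cdot/a)$. Partitioning $J$ into $O(L)$ sets of diameter at most $1$, we see that the sum in $Y_a$ is at least $c\#_J^2/L-C\#_J$. Use half of this sum to dominate $2tS_L$ and the other half to absorb the term linear in $\#_J$. We obtain $2tS_L\le Y_a+CL$, whence $\E e^{2\lambda S_L}\le e^{CL}$ for large $L$. In particular, $P^+(\lambda)<\infty$. By \eqref{eq:conc} and the Cauchy--Schwarz inequality,
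\begin{equation}\label{eq:bad}
L^{-1}\log\E\bigl[e^{\lambda S_L};\Omega_L^c\bigr]\to-\infty.
\end{equation}

Call a decomposition $w=H+v$ \emph{admissible with parameters $(m,g)$} if $v$ is even, continuous and integrable, and
\[
\hat v\ge0,\qquad H\ge0,\qquad\int H=m,\qquad H(x)=\log\frac g{|x|}+O(|x|)\quad(x\to0).
\]
Given such a decomposition, set $\ell_1=\kappa(t)e^{2/\sqrt t}/g$ and $T=L/\ell_1^d$. Let $J^+$ be the $T^{1/4}$-neighbourhood of $J/\ell_1$, and define
\begin{gather*}
\nu=\ell_1^{-d}\sum_{x\in X\cap J}\delta_{x/\ell_1},\qquad\sigma=\nu-\one_{J^+}dx,\\
\mathcal R=\iint_{|x-y|>D/\ell_1}H(x-y)\,d\nu d\nu+\int\hat v\,|\hat\sigma|^2\,d\xi\ \ge0.
\end{gather*}

\begin{proposition}\label{prop:upper}
For an admissible decomposition and all large $t$,
\[
\limsup_{L\to\infty}\frac1L\log\E\Bigl[\exp\Bigl(\lambda S_L+\frac\beta2\ell_1^{2d}\mathcal R\Bigr);\Omega_L\Bigr]\le\frac\beta2\bigl(m\ell_1^d+v(0)+2t^3\bigr).
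\]
In particular, $\limsup_{\lambda\to\infty}P^+(\lambda)/\kappa(t)^d\le\beta m/(2g^d)$.
\end{proposition}

\begin{proof}
Since $\ell_1$ grows exponentially in $t$, for large $t$ we have $H(x/\ell_1)\ge\log(\kappa'/|x|)$ on $|x|\le D$. Proposition~\ref{prop:stable} and the identity $H=w-v$ give
\begin{multline*}
tS_L+\ell_1^{2d}\iint_{|x-y|>D/\ell_1}H(x-y)\,d\nu d\nu+\ell_1^{2d}\iint v(x-y)\,d\nu d\nu\\
\le\sum_{x\ne y\in X\cap J}w\Bigl(\frac{x-y}{\ell_1}\Bigr)+(v(0)+2t^3)\#_J.
\end{multline*}
Next,
\[
\iint v(x-y)\,d\nu d\nu=\int\hat v\,|\hat\sigma|^2+2\int v*\one_{J^+}\,d\nu-\int_{J^+}v*\one_{J^+}.
\]
As $L\to\infty$, the function $v*\one_{J^+}$ tends to $\hat v(0)$ uniformly on $J/\ell_1$. Both $|J^+|$ and, on $\Omega_L$, the mass of $\nu$ equal $T+o(T)$. So the last two terms add up to $\hat v(0)T+o(T)$. Since $\int w-\hat v(0)=m$, we obtain, uniformly on $\Omega_L$,
\[
tS_L+\ell_1^{2d}\mathcal R\le Y_{\ell_1}+\bigl(m\ell_1^d+v(0)+2t^3\bigr)L+o(L).
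\]
The first claim now follows from \eqref{eq:avg}, and the second from \eqref{eq:bad} and \eqref{eq:kappa}.
\end{proof}

The decomposition in Lemma~\ref{lem:split} is admissible with $g=e/(2\pi)$ and $m=1-\eps+\eps e/2$. Letting $\eps\to0$, we obtain the upper bound in Theorem~\ref{thm:main}.

\section{Conclusion of the proof of Theorem~\ref{thm:main}}\label{sec:lower}

Let $\mu$ be a bounded probability density with barycentre $0$ and $\diam\supp\mu\le D+1$. Let $\ell>4(D+1+r)$ and $K=\lfloor L/\ell\rfloor$. Divide $J'=[0,K\ell)$ into $K$ cells of length $\ell$, and let $c(x)$ be the centre of the cell containing $x$. Move each particle $x\in J'$ to $x'=c(x)+Z_x$, where the $Z_x$ are independent with law $\mu$. For $x\notin J'$ set $x'=x$. Let $\Prob'$ and $\Prob_N'$ be the resulting images of $\Prob$ and $\Prob_N$, and let $\Ent$ denote relative entropy.

\begin{proposition}\label{prop:entropy}
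We have
\[
\limsup_{L\to\infty}\frac{\Ent(\Prob'|\Prob)}L\le\frac{\beta\ell}2\Bigl(\log\frac\ell{2\pi}-\Sigma(\mu)+o(1)\Bigr)+\log(\ell\|\mu\|_\infty),
\]
where $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $\mu$.
\end{proposition}

\begin{proof}
Compare the joint law of the labelled configurations $(X,X')$ under $\Prob_N$ with the following one: sample $X'$ from $\Prob_N$ and obtain $X$ by resampling each particle of $X'\cap J'$ uniformly in its cell. The density of the first law with respect to the second is $\frac{p(X)}{p(X')}\prod_{x\in X\cap J'}\ell\mu(Z_x)$. Passing to marginals does not increase entropy, so
\begin{equation}\label{eq:ent}
\Ent(\Prob_N'|\Prob_N)\le\E_N\log\frac{p(X)}{p(X')}+\E_N\#_{J'}\cdot\log(\ell\|\mu\|_\infty).
\end{equation}
Since $\Prob'_N\to\Prob'$ weakly and relative entropy is jointly lower semicontinuous, it suffices to bound the right-hand side as $N\to\infty$.

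Let $\rho_N(s)$ be the pair correlation function of $\Prob_N$. Set
\[
F(x,y)=G(x-y)-\E G(x'-y'),\qquad\bar F(s)=\frac1{K\ell}\int_{\R/N\Z}F(x+s,x)\,dx.
\]
The first term on the right of \eqref{eq:ent} equals $\frac\beta2K\ell\int_{-N/2}^{N/2}\bar F\rho_N\,ds$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, the integrals of $\rho_N$ over unit intervals are uniformly bounded. Fix an integer $M\ge4$.

\emph{Distant pairs.} Let $M\ell<|s|\le N/2$. Displacements are at most $\ell$, and $|G''(s)|\le C\operatorname{dist}(s,N\Z)^{-2}$. With $b(x)=\E x'-x$, Taylor's formula gives
\[
F(x+s,x)=-G'(s)\bigl(b(x+s)-b(x)\bigr)+O(\ell^2/s^2).
\]
The first term has integral zero in $x$, and the remainder vanishes unless $x$ or $x+s$ lies in $J'$. Thus $|\bar F(s)|\le C\ell^2/s^2$, and these $s$ contribute at most $C\ell/M$ to $\int\bar F\rho_N$.

\emph{Near pairs.} Let $|s|\le M\ell$ and $\Delta(s)=(1-|s|)_+$. The set of $x$ such that $x$ and $x+s$ lie in cells whose indices differ by $j$ has measure $(K-|j|)_+\ell\,\Delta(s/\ell-j)$. For such pairs, $\E\log|x'-y'|$ equals $\Sigma(\mu)$ if $j=0$ and $\log|j\ell|+O(\ell^{-1})$ otherwise. The set of $x$ for which exactly one of the two points lies in $J'$ has measure at most $2|s|$, and there $\ell/4\le|x'-y'|\le(M+1)\ell$. Also, $G(s)-\log(2\pi|s|/N)\to0$ locally uniformly. Hence, up to an error tending uniformly to zero as $N\to\infty$ and then $K\to\infty$,
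\begin{gather*}
\bar F(s)=\psi(s/\ell)+(\log\ell-\Sigma(\mu))\Delta(s/\ell)+O(\ell^{-1}),\\
\psi(s)=\log|s|-\sum_{j\ne0}\Delta(s-j)\log|j|.
\end{gather*}
For $a>0$ and $N>2a\ell$ we have
\[
\int(a-|s|)_+\rho_N(\ell s)\,ds=a^2+\ell^{-2}\bigl(\Var_N\#_{[0,a\ell)}-a\ell\bigr).
\]
By \eqref{eq:var}, this has two consequences. First, $\int\Delta(s/\ell)\rho_N(s)\,ds\le\ell$ for large $\ell$. Second, the even measures $\rho_N(\ell s)\,ds$ converge vaguely to $ds$ whenever $\ell\to\infty$ and $N/\ell\to\infty$. The function $\psi\one_{[-M,M]}$ is upper semicontinuous and bounded above, and $\log\ell-\Sigma(\mu)\ge0$. Therefore
\[
\limsup_{K\to\infty}\limsup_{N\to\infty}\int\bar F\rho_N\le\ell\Bigl(\log\ell-\Sigma(\mu)+\int_{-M}^M\psi+\frac CM+o(1)\Bigr).
\]
Finally, by Stirling's formula, as $M\to\infty$,
\[
\int_{-M}^M\psi=2(M\log M-M)-2\log M!+\log M\to-\log2\pi.\qedhere
\]
\end{proof}

Now take $\mu$ from Lemma~\ref{lem:shape} and $\ell=2\pi\kappa(t)/e$. The number $n$ of particles in a cell satisfies $\E n(n-1)\ge\ell^2-\ell$. After the move, a particle of $J'$ interacts through $q$ only with particles of its own cell, while $J\setminus J'$ makes a mean contribution bounded in $L$. Thus $\liminf_L\E'S_L/L\ge(\ell-1)Q(\mu)$. The variational inequality $\log\E e^{\lambda S_L}\ge\lambda\E'S_L-\Ent(\Prob'|\Prob)$ gives
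\[
P^-(\lambda)\ge\frac{\beta\ell}2\Bigl(tQ(\mu)+\Sigma(\mu)-\log\frac\ell{2\pi}-o(1)\Bigr)-Ct^3\ge(1-o(1))\frac{\beta\ell}2.
\]
Since $\beta\ell/2=\pi\beta\kappa(t)/e$, Theorem~\ref{thm:main} follows.

\section{Proof of Theorem~\ref{thm:crystal}}\label{sec:crystal}

Let $\tilde\Prob$ be the tilted measure conditioned on $\Omega_L$. By \eqref{eq:bad}, the conditioning has a vanishing effect in total variation as $L\to\infty$. Keep the notation of Section~\ref{sec:upper}, with $g=e/(2\pi)$. Since $\ell_1/\ell\to1$, we may use $\ell_1$ in place of $\ell$. Set
\[
\mathcal R_0=\frac12\iint_{|x-y|>D/\ell_1}h(x-y)\,d\nu d\nu+c_0\int_{-3/4}^{3/4}|\hat\sigma|^2\,d\xi.
\]
This quantity does not depend on $\eps$, and $\mathcal R_0\le\mathcal R$ for each decomposition in Lemma~\ref{lem:split}. By Jensen's inequality and Proposition~\ref{prop:upper},
\[
\frac{\beta\ell_1}2\limsup_{L\to\infty}\frac{\tilde\E\mathcal R_0}T\le\frac\beta2\bigl(m\ell_1+v(0)+2t^3\bigr)-P^-(\lambda).
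\]
Applying Theorem~\ref{thm:main} and then letting $\eps\to0$, we get $\lim_\lambda\limsup_L\tilde\E\mathcal R_0/T=0$.

It therefore suffices to prove convergence along any sequence $(\lambda_k,L_k)$ with $\lambda_k\to\infty$, $T\to\infty$ and $\tilde\E\mathcal R_0/T\to0$. Let $\nu_k$ be the translate of $\nu$ by $-U/\ell_1$. On $\Omega_L$ the mass of $\nu$ is eventually at most $2T$, so the mean measure of $\nu_k$ is at most $2\,dx$. Hence the sequence is tight. Let $\nu_\infty$ be a subsequential limit. It is stationary, and the bound on mean measures shows that integrals of Schwartz functions also converge in law.

Let $f\ge0$ be continuous on $\R^2$, with compact support disjoint from $\{x-y\in\Z\}$. Since $h>0$ off $\Z$, for large $k$ we have $\tilde\E\iint f\,d\nu_kd\nu_k\le C_f\tilde\E\mathcal R_0/T\to0$. Thus $\nu_\infty$ is almost surely carried by a coset $V+\Z$.

Choose a real even $\varphi$ with $\hat\varphi\in C_c^\infty(-3/4,3/4)$ and $\sum_j\hat\varphi(\xi+j)\equiv1$. Then $\int\varphi=1$, $\varphi(0)=1$, and $\varphi$ vanishes at all other integers. For fixed $y$, Plancherel's theorem gives
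\[
\tilde\E\,|\varphi*\sigma(y+U/\ell_1)|^2\le\frac1T\int|\hat\varphi|^2|\hat\sigma|^2\,d\xi\,d\tilde\Prob\le\frac{C\,\tilde\E\mathcal R_0}T\to0,
\]
while $\varphi*\one_{J^+}(y+U/\ell_1)\to1$. Hence, almost surely, $\varphi*\nu_\infty(y)=1$ for rational $y$, and by continuity for all $y$. Taking $y=V+j$, we obtain $\nu_\infty(\{V+j\})=1$ for all $j$. By stationarity, $V$ is uniform modulo $1$. The theorem is proved.

\section{The case of close pairs}\label{sec:close}

We prove Corollary~\ref{cor:close}. Let $q=\one_{[-r,r]}$. Recall that the maximum of $\Sigma$ over probability measures on an interval of length $r$ is $\log(r/4)$, attained at the arcsine law. Thus $\kappa(t)\ge re^t/4$.

Conversely, let $\mu_t$ be supported in $[0,D]$ and attain $\log\kappa(t)$ to within $1/t$. Then $t(1-Q(\mu_t))$ is bounded, so the support of every weak limit point has diameter at most $r$. Upper semicontinuity of $\Sigma$ gives $\limsup\Sigma(\mu_t)\le\log(r/4)$. Hence $\kappa(t)=(1+o(1))re^t/4$, and the first claim follows from Theorem~\ref{thm:main}.

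Markov's inequality with $e^t=2eu/(\pi r)$ now yields the upper bound on $\Prob(S_L\ge uL)$. For the lower bound, fix $\eps>0$ and an even bounded density $\mu$ on $[-r/2,r/2]$ with $\Sigma(\mu)\ge\log(r/4)-\eps$. Apply the construction of Section~\ref{sec:lower} with $\ell=u+2$. Under $\Prob'$ we have $S_L\ge\#_{J'}^2/K-\#_{J'}$, so the event $A=\{S_L\ge uL\}$ has $\Prob'$-probability tending to $1$. It remains to combine Proposition~\ref{prop:entropy} with the entropy inequality
\[
-\log\Prob(A)\le\frac{\Ent(\Prob'|\Prob)+\log2}{\Prob'(A)}
\]
and to let $\eps\to0$.

\section{The case of the Fock kernel}\label{sec:fock}

We prove Theorem~\ref{thm:fock}. Now $d=\beta=2$ and $t=\lambda$. The process $\Prob$ is the weak limit of the ensembles $\Prob_N$ with density
\[
p(x)=Z_N^{-1}\exp\Bigl(\sum_{i\ne j}\log|x_i-x_j|-\pi\sum_i|x_i|^2\Bigr).
\]
These are determinantal with projection kernels $K_N$. The intensities $\varrho_N(x)=K_N(x,x)\le1$ are radial and tend to $1$ locally uniformly, and the limit kernel has squared modulus $e^{-\pi|x-y|^2}$.

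Let $\mathcal G$ be the $\Lambda$-periodic Green function with Fourier series $\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{2\pi ix\cdot\xi}/(2\pi|\xi|^2)$. Kronecker's limit formula gives
\begin{equation}\label{eq:kron}
\mathcal G(x)=-\log(\gamma|x|)+O(|x|^2),\qquad\gamma=2\pi(3/4)^{1/4}|\eta(e^{i\pi/3})|^2.
\end{equation}
Note that $c_\triangle=\gamma^2/(2e)$.

\paragraph{The upper bounds.}
The variable $\#_J$ is a sum of independent Bernoulli variables \cite{HKPV}, with variance $\iint_{J\times J^c}e^{-\pi|x-y|^2}=O(\sqrt L)$. Hence $\log\E e^{s(\#_J-L)}\le Ce^{|s|}\sqrt L$ for all real $s$, which implies \eqref{eq:conc}. For $b>0$ set
\[
W_b(x)=\int_b^\infty e^{-\pi\alpha|x|^2}\frac{d\alpha}{2\alpha},\qquad
\hat W_b(\xi)=\frac{1-e^{-\pi|\xi|^2/b}}{2\pi|\xi|^2},\qquad\int W_b=\frac1{2b}.
\]
Shift the particles in $J$ by independent variables with density $k(x)=2be^{-2\pi b|x|^2}$. The mean increment of $\log|x-y|$ is $W_b(x-y)$ if both particles move, and it is nonnegative, by subharmonicity, if only one does. The mean increment of $\pi|x|^2$ is $1/(2b)$. Jensen's inequality, applied as in Proposition~\ref{prop:average}, gives
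\[
\E_N\exp\Bigl(\sum_{x\ne y\in X\cap J}W_b(x-y)-\frac{\#_J}{2b}\Bigr)\le\E_N\prod_i(\one_{J^c}+k*\one_J)(x_i).
\]
All correlation functions are at most $1$, so the right-hand side is at most $\exp\int_{J^c}k*\one_J=e^{O(\sqrt L)}$. Since $W_b(x/a)=W_{b/a^2}(x)$, Fatou's lemma yields \eqref{eq:avg} for every $w=W_b$. By Proposition~\ref{prop:upper}, it remains to find admissible decompositions with small $m/g^2$.

For the unconditional bound we use Onsager's smearing, as in Lieb and Narnhofer \cite{LN}. Let $u$ be the uniform density on the unit disc, and let $h_0=u*u*\log|\cdot|-\log|\cdot|$. This function is nonnegative and compactly supported, $\int h_0=\pi/2$, and $h_0(x)=\log(e^{-1/4}/|x|)+O(|x|)$. Put $H=(1-\eps)h_0+\eps W_1$ and $v=W_b-H$. Then
\[
2\pi|\xi|^2\hat v(\xi)=(1-\eps)\hat u(\xi)^2+\eps e^{-\pi|\xi|^2}-e^{-\pi|\xi|^2/b}.
\]
The first two terms add up to at least $e^{-C_\eps|\xi|^2}$, so $\hat v\ge0$ for small $b$. As $\eps\to0$, we get $m/g^2\to\pi\sqrt e/2$.

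Now let Assumption~\ref{asm:tri} hold, and set $\theta(\alpha)=\sum_{x\in\Lambda}e^{-\pi\alpha|x|^2}$. The equalities in the assumption occur at extremal points, so they also hold for gradients. Evaluating and differentiating the Poisson formula $\sum_\Lambda f_\alpha(sx)=s^{-2}\sum_{\Lambda^*}\hat f_\alpha(\xi/s)$ at $s=1$, we find
\[
\hat f_\alpha(0)=-\alpha\theta'(\alpha),\qquad f_\alpha(0)=1-\theta(\alpha)-\alpha\theta'(\alpha).
\]
For $b=\alpha_0<\dots<\alpha_n$, put $v=\frac12\sum_{i=1}^n\log(\alpha_i/\alpha_{i-1})f_{\alpha_i}$. Then $\hat v\ge0$ and $v\le W_b$, so we have an admissible decomposition. As the partition is refined and exhausts $[b,\infty)$,
\[
\hat v(0)\to\frac{\theta(b)-1}2,\qquad v(0)\to\frac{\theta(b)-1}2-\sum_{y\in\Lambda\setminus\{0\}}W_b(y).
\]
As $b\to0$, Poisson summation gives $\theta(b)=1/b+o(1)$ and, uniformly in $x$, $\sum_{y\in\Lambda}W_b(x+y)=\mathcal G(x)+1/(2b)+o(1)$. Thus, by \eqref{eq:kron}, in the iterated limit
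\[
m=\frac1{2b}-\hat v(0)\to\frac12,\qquad
\log g=\lim_{x\to0}\bigl(W_b(x)+\log|x|\bigr)-v(0)\to\frac12-\log\gamma.
\]
Hence $m/g^2\to\gamma^2/(2e)=c_\triangle$.

\paragraph{The lower bound.}
Take $\mu$ from Lemma~\ref{lem:shape} and $\ell=\gamma\kappa(t)/\sqrt e$. Repeat the construction of Section~\ref{sec:lower}, using as cells the $K=(1+o(1))L/\ell^2$ Voronoi hexagons $c_j+\mathcal C$ of $\ell\Lambda$ that lie in $J$. Inequality \eqref{eq:ent} holds with $\ell^2\|\mu\|_\infty$ in place of $\ell\|\mu\|_\infty$. Let $\varrho_N+\sigma_N$ be the intensity of $\Prob_N'$, and let $F(x,y)=\log|x-y|-\E\log|x'-y'|$. Then
\[
\E_N\log\frac{p(X)}{p(X')}=-\Sigma(\sigma_N)+\int\bigl(\pi|x|^2-2\varrho_N*\log|\cdot|\bigr)\sigma_N\,dx-\iint F\,|K_N|^2.
\]
The function in brackets is radial, with Laplacian $4\pi(1-\varrho_N)$ tending to $0$ locally uniformly. Since $\sigma_N$ has mass zero and is supported in $\bar J$, the second term tends to $0$ as $N\to\infty$.

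Next, $-F\le\log(1+C\ell/|x-y|)$, and $F=0$ unless $x$ or $y$ lies in $J$. As $|K_N|\le1$ and $\int|K_N(x,y)|^2dy\le1$, the third term is at most $CL\log\ell$.

Finally, $\sigma_N$ tends uniformly to $\sum_j\sigma_0(\cdot-c_j)$, where $\sigma_0=\ell^2\mu-\one_{\mathcal C}$. So the first term tends to $\sum_{j,k}\mathcal E(c_j-c_k)$, where
\[
\mathcal E(z)=-\iint\log|z+x-y|\,\sigma_0(x)\sigma_0(y)\,dx\,dy.
\]
The mass and first moments of $\sigma_0$ vanish. Hence $\mathcal E(z)=O(|z|^{-4})$, and $\hat{\mathcal E}=|\hat\sigma_0|^2/(2\pi|\xi|^2)$ vanishes at $0$. The Fourier transform of $\one_{\mathcal C}$ vanishes at the nonzero points of $\Lambda^*/\ell$. By Poisson summation and \eqref{eq:kron}, as $L\to\infty$,
\[
\frac1K\sum_{j,k}\mathcal E(c_j-c_k)\to\sum_{z\in\ell\Lambda}\mathcal E(z)=\ell^4\iint\mathcal G\Bigl(\frac{x-y}\ell\Bigr)d\mu d\mu
=\ell^4\Bigl(\log\frac\ell\gamma-\Sigma(\mu)+O(\ell^{-2})\Bigr).
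\]
The part of $J$ not covered by cells contributes $O(\sqrt L)$ to $\E'S_L$, so $\liminf_L\E'S_L/L\ge(\ell^2-1)Q(\mu)$. The variational inequality now gives
\[
P^-(\lambda)\ge\ell^2\Bigl(tQ(\mu)+\Sigma(\mu)-\log\frac\ell\gamma\Bigr)-Ct^3\ge(1-o(1))\frac{\ell^2}2.
\]
Since $\ell^2/2=c_\triangle\kappa(\lambda)^2$, Theorem~\ref{thm:fock} is proved.

\section{Concluding remarks}

Our results concern the limit $\lambda\to\infty$. We do not prove that $P^+=P^-$ for fixed $\lambda$, and Theorem~\ref{thm:crystal} does not assert long-range order for fixed $\lambda$.

In the plane, Theorem~\ref{thm:fock} suggests that the clusters form a triangular lattice. To prove this by the method of Section~\ref{sec:crystal}, one would need further information on the zero sets of the minorants. It would also be interesting to treat generalized Fock spaces, where the intensity varies in space.

\begin{thebibliography}{99}
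\bibitem{ASS} A. Aguirre, A. Soshnikov, J. Sumpter, \emph{Pair dependent linear statistics for C$\beta$E}, arXiv:1912.07110.
\bibitem{Buf} A. I. Bufetov, \emph{Sub-Poissonian estimates for exponential moments of additive functionals over pairs of particles with respect to determinantal and symplectic Pfaffian point processes governed by entire functions}, arXiv:2401.00527.
\bibitem{CV} E. Carneiro, J. D. Vaaler, \emph{Some extremal functions in Fourier analysis, II}, Trans. Amer. Math. Soc. 362 (2010).
\bibitem{CL} S. Chabredier, T. Lebl\'e, \emph{DLR variational principle for the one-dimensional log-gas and another proof of existence of Sine-beta}, arXiv:2611.19271.
\bibitem{CK} H. Cohn, A. Kumar, \emph{Universally optimal distribution of points on spheres}, J. Amer. Math. Soc. 20 (2007).
\bibitem{FP} M. Faulhuber, P. Petersen, \emph{Uniqueness of the hexagonal lattice's universal optimality}, arXiv:2611.06278.
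\bibitem{FL} R. L. Frank, E. H. Lieb, \emph{Periodic energy minimizers for a one-dimensional liquid drop model}, arXiv:1808.06172.
\bibitem{GLL} A. Giuliani, J. L. Lebowitz, E. H. Lieb, \emph{Periodic minimizers in 1D local mean field theory}, Comm. Math. Phys. 286 (2009).
\bibitem{HV1} D. Holcomb, B. Valk\'o, \emph{Large deviations for the $\mathrm{Sine}_\beta$ and $\mathrm{Sch}_\tau$ processes}, Probab. Theory Related Fields 163 (2015); arXiv:1311.2981.
\bibitem{HV2} D. Holcomb, B. Valk\'o, \emph{Overcrowding asymptotics for the $\mathrm{Sine}_\beta$ process}, Ann. Inst. Henri Poincar\'e Probab. Stat. 53 (2017); arXiv:1506.07117.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, \emph{Determinantal processes and independence}, Probab. Surv. 3 (2006).
\bibitem{KS} R. Killip, M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles}, Duke Math. J. 146 (2009).
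\bibitem{LS} T. Lebl\'e, S. Serfaty, \emph{Large deviation principle for empirical fields of log and Riesz gases}, Invent. Math. 210 (2017).
\bibitem{LN} E. H. Lieb, H. Narnhofer, \emph{The thermodynamic limit for jellium}, J. Stat. Phys. 12 (1975).
\bibitem{NV} J. Najnudel, B. Vir\'ag, \emph{Uniform point variance bounds in classical beta ensembles}, Random Matrices Theory Appl. 10 (2021); arXiv:1904.00858.
\bibitem{Nakano} F. Nakano, \emph{Level statistics for one-dimensional Schr\"odinger operators and Gaussian beta ensemble}, J. Stat. Phys. 156 (2014).
\bibitem{OAI} OpenAI, \emph{Universal optimality of the triangular lattice} and \emph{An atomic certificate for triangular-lattice universal optimality}, preprints, September 2026, github.com/openai/math.
\bibitem{PS} M. Petrache, S. Serfaty, \emph{Crystallization for Coulomb and Riesz interactions as a consequence of the Cohn--Kumar conjecture}, Proc. Amer. Math. Soc. 148 (2020).
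\bibitem{SS} E. Sandier, S. Serfaty, \emph{1D log gases and the renormalized energy: crystallization at vanishing temperature}, arXiv:1303.2968.
\bibitem{Suto} A. S\"ut\H{o}, \emph{Ground state at high density}, Comm. Math. Phys. 305 (2011).
\bibitem{Thoma} E. Thoma, \emph{Overcrowding and separation estimates for the Coulomb gas}, arXiv:2210.05902.
\bibitem{VV} B. Valk\'o, B. Vir\'ag, \emph{Continuum limits of random matrices and the Brownian carousel}, Invent. Math. 177 (2009).
\end{thebibliography}

\end{document}
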